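\documentclass[a4paper, 11pt]{article}

\title{An ordinal foundation for logit contests and their headstarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amsfonts, amsthm, amssymb, enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\maketitle
\begin{abstract}
The standard axiomatizations of the logit contest success function (CSF) rest on Luce's choice axiom or a similar numerical identity. This paper starts instead from an ordinal axiom, co-monotonicity: which of two fields of rivals is tougher does not depend on one's own effort. We consider continuous CSFs under which stronger or additional rivals hurt, and the chance of winning a duel tends to one as own effort grows. With at least four contestants, or with three and no headstarts, co-monotonicity leaves exactly two forms for the full contest. One is the logit form. The other is a new rotating form, whose duels are intransitive. Transitivity or anonymity selects the logit form, and an ordinal version of homogeneity then yields the Tullock CSF with (possibly zero) headstarts. Without headstarts, the two forms are also the only ones in this class under which a contestant's chance depends on the rivals through a single continuous index. Neither differentiability nor additivity is assumed.
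\end{abstract}

\newpage

\section{Introduction}
Firms racing for a patent, lobbies competing for a licence, and employees seeking the same promotion all pay for a chance of winning. A contest success function (CSF) specifies how their efforts become chances. Much of the literature uses the logit form $p_i=f_i(x_i)/\sum_j f_j(x_j)$. The impact function $f_i(x_i)=x_i^r$ is due to \cite{tullock1980}. A positive value of $f_i(0)$, as in \cite{amegashie2006}, is a headstart.

The axiomatic case for this form was made by \cite{skaperdas1996} and \cite{clark1998}, and was extended to draws by \cite{blavatskyy2010}. \cite{yu2025} brings in headstarts. Comparing a contest with the counterfactual in which one contestant is inactive, that paper characterizes $f_i(x_i)=b_i+a_ix_i^r$. In each of these works, the ratio form comes from the choice axiom of \cite{luce1959} or a close relative, and the other axioms select the impact functions. But the choice axiom says that the odds between two contestants are unaffected by all the others. It is close to the conclusion, and a reader who doubts the logit form has little reason to grant it.

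The practical case for the logit form is different. It lets a contestant summarize all rivals by one number, and equilibrium analysis and contest design with heterogeneous contestants rely heavily on this \citep{cornes2005, acemoglu2013, fu2020}. It is natural to expect that many other CSFs share this property, so that the same methods could be carried over to them.

This paper shows that, under standard conditions, very few do. The key axiom is co-monotonicity (CM): if one field of rivals is tougher than another at some level of own effort, then it is tougher at every level. CM involves only inequalities between winning probabilities of the same contestant. It is silent about odds, and it does not ask different contestants to agree on who is tough. We add continuity and two standard conditions. Rival monotonicity says that stronger or additional rivals hurt. Decisiveness says that the chance of winning a duel tends to one as own effort grows.

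The main theorem covers four or more contestants, and three contestants when there are no headstarts. It states that the full contest is either logit or \emph{rotating}. The simplest rotating CSF is
\begin{equation}\label{eq:intro}
    p_i=\log_q\frac{S_i}{S_{i-1}},\qquad S_i=q\sum_{j\leq i}f_j(x_j)+\sum_{j>i}f_j(x_j),\qquad q>1.
\end{equation}
It describes a race in which the contestants take turns. To our knowledge this family is new. Each of its members produces rock-paper-scissors cycles in duels, so either transitivity or anonymity eliminates it. The constancy of odds, which earlier axiomatizations assume, then becomes a conclusion.

There are two main consequences. First, with at least four contestants, an ordinal version of homogeneity leads to the impact functions $b_i+a_ix_i^r$. Hence the full contest of \cite{yu2025} can be obtained without either of the numerical identities used there. Second, with at least three contestants and no headstarts, we classify all aggregative contests that satisfy the standard conditions, allowing each contestant an arbitrary continuous index of the rivals' efforts. The only anonymous one is the logit contest.

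The axiom CM is taken from \cite{azrieli2024}. They show that, with a continuum of contestants and prizes, it characterizes random performance models with essentially arbitrary noise. With finitely many contestants and one prize, it turns out to be far more restrictive. The closest finite result we know is Proposition 20 of \cite{hammond2015}. In a symmetric model, they derive the logit form from the requirement that the \emph{odds ratio} between two fields be independent of own strength. We require this only of the \emph{ranking} of the fields. A different ordinal weakening of the choice axiom is studied by \cite{fudenberg2015}, and leads to the much larger class of perturbed utility models. In the theory of aggregative games, \cite{cornes2012} derive additivity when payoffs and marginal payoffs depend on one aggregator common to all players. Our indices are player-specific, as in \cite{jensen2010}, and no relation among them is assumed.

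The main difficulty is to show that the toughness of a field is a sum over its members. The classical route \citep{aczel1966} needs associativity, which we do not assume. We construct the sum from the chances that the members have against one very strong opponent.

Section \ref{sec:axioms} presents the axioms and the main theorem. Section \ref{sec:head} derives specifications with headstarts. Section \ref{sec:nohead} treats the case without headstarts and classifies aggregative contests. Section \ref{sec:conclusion} closes with open questions, and the Appendix contains the proofs.

\section{Axiomatization}\label{sec:axioms}
We use the model of \cite{yu2025}, with continuity made explicit. A set $N$ of $n\geq3$ contestants competes for one prize. A contestant is active if her effort is positive.

\begin{definition}
A CSF is a family of continuous functions $p^M:\mathbb{R}^M_+\setminus\{\mathbf 0\}\to[0,1]^M$, one for each $M\subseteq N$ with $|M|\geq2$, such that $\sum_{i\in M}p_i^M=1$. We call $p^N$ the full contest.
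\end{definition}

A \emph{field} for contestant $i$ is a vector $y\in\mathbb{R}^K_{++}$, where $K$ is a nonempty subset of $N\setminus\{i\}$. It lists the rivals and their efforts. We write $p_i(x_i\mid y)=p_i^{K\cup\{i\}}(x_i,y)$. For duels we write $P_{ij}(x_i,x_j)=p_i^{\{i,j\}}(x_i,x_j)$.

\subsection{Standard axioms}

\noindent\textbf{Rival monotonicity (RM)}: For all $i\in N$ and $x_i>0$, if the field $y'$ results from the field $y$ by raising the effort of a rival or by adding an active rival, then
\begin{equation*}
    p_i(x_i\mid y')<p_i(x_i\mid y).
\end{equation*}

\noindent\textbf{Decisiveness (DEC)}: For all distinct $i,j\in N$ and all $x_j>0$,
\begin{equation*}
    \lim_{x_i\to\infty}P_{ij}(x_i,x_j)=1.
\end{equation*}

Both axioms hold for every Tullock CSF, whatever its headstarts. The next axiom, from \cite{yu2025}, expresses the absence of headstarts. We impose it only where stated.

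\medskip
\noindent\textbf{Dummy consistency (DC)}: For all $x\in\mathbb{R}_+^N\setminus\{\mathbf 0\}$ and distinct $i,j\in N$,
\begin{equation*}
    x_i=0\quad\Rightarrow\quad p_j^N(x)=p_j^{N\setminus\{i\}}(x_{-i}).
\end{equation*}

\subsection{Co-monotonicity}

\noindent\textbf{Co-monotonicity (CM)}: For all $i\in N$, all fields $y,y'$ for $i$, and all $x_i,x_i'>0$,
\begin{equation*}
    p_i(x_i\mid y)\geq p_i(x_i\mid y')\quad\Rightarrow\quad p_i(x_i'\mid y)\geq p_i(x_i'\mid y').
\end{equation*}

The two fields may contain different rivals. A contestant who would rather face one strong rival than two weak ones must keep this preference under any counterfactual change of her own positive effort.

\subsection{Axiom comparison}
Luce's choice axiom (LCA) requires $p_i^N(x)=p_i^M(x^M)\sum_{j\in M}p_j^N(x)$, where $x^M$ is the restriction of $x$ to $M$. Together with strict monotonicity in own effort, it gives the logit form \citep[Lemma 1]{yu2025}. It then implies CM, because fields are ranked by their total impact. The second family in the next definition shows that the converse fails.

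Throughout, an \emph{impact function} is a continuous, strictly increasing and unbounded function $f_j:\mathbb{R}_+\to\mathbb{R}_+$. Its \emph{headstart} is $b_j=f_j(0)$.

\begin{definition}\label{def:forms}
Number the contestants $1,\dots,n$ in some order, take impact functions $f_j$, and let
\begin{equation}\label{eq:form}
    p_i^M(x)=\Psi\bigg(f_i(x_i),\ q\sum_{j\in M,\,j<i}f_j(x_j)+\sum_{j\in M,\,j>i}f_j(x_j)\bigg).
\end{equation}
The CSF is \emph{logit} if $q=1$ and $\Psi(s,h)=s/(s+h)$. It is \emph{rotating} if $q>1$ and
\begin{equation}\label{eq:rot}
    \Psi(s,h)=F(qs+h)-F(s+h),
\end{equation}
where $F:\mathbb{R}_{++}\to\mathbb{R}$ is increasing, strictly concave, and satisfies $F(qS)=F(S)+1$ for all $S>0$.
\end{definition}

The rotating probabilities add up to one, because their sum telescopes to $F(qS)-F(S)$, where $S$ is total impact.

The choice $F=\log_q$ gives (\ref{eq:intro}), which has the following interpretation. Contestant $i$ succeeds at Poisson rate $f_i(x_i)$ while she works, and the first success wins. Draw $U$ uniformly from $[0,1]$. In round $\nu\in\mathbb{Z}$ the contestants work one after another, and each extends her cumulative working time from $q^{\nu+U}$ to $q^{\nu+1+U}$. By Frullani's integral, $i$ wins with probability
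\begin{equation*}
    \int_{-\infty}^{\infty}\big(e^{-q^uS_{i-1}}-e^{-q^uS_i}\big)\,du=\log_q\frac{S_i}{S_{i-1}}.
\end{equation*}
As $q\downarrow1$ the turns shrink, and (\ref{eq:intro}) converges to the logit form.

For an example, take $n=3$, $q=2$, and $f_j(x_j)=x_j$. At equal efforts, the odds of contestant 1 against contestant 2 are about $1.29$ in the full contest and $1.41$ in their duel. So LCA fails. At efforts $(1,2^{1/3},2^{2/3})$, contestant 1 beats 2, contestant 2 beats 3, and contestant 3 beats 1, each with probability about $0.53$.

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
Suppose that $n\geq4$, or that $n=3$ and DC holds. If RM, DEC, and CM hold, then there is a logit or rotating CSF $\hat p$ such that $p^N=\hat p^N$. Moreover, $p^M(x)=\hat p^M(x)$ in each of the following cases:
\begin{enumerate}[label=(\alph*), nosep]
    \item $|M|\geq4$;
    \item some effort in $x$ exceeds a constant $\bar x$ that depends only on the CSF;
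    \item DC holds, in which case all headstarts of $\hat p$ are zero.
\end{enumerate}
Conversely, every logit or rotating CSF satisfies RM, DEC, and CM. It satisfies DC if all its headstarts are zero.
\end{theorem}

\begin{proof}[Sketch of proof]
A field beats contestant $k$ with probability at most the sum of the probabilities with which its members beat $k$ in duels. We build a sequence of increasing efforts of $k$ along which the gaps in this inequality are summable, while the duel probabilities are not. Normalizing and passing to a limit gives an additive measure of toughness. The same limit shows that all contestants measure a given rival in the same way, up to constant weights.

Five steps follow. Step 1 turns the condition that probabilities add up to one into a second-order linear differential equation. Step 2 shows that the weights can be normalized to the two values $1$ and $q$, arranged as in (\ref{eq:form}). Steps 3 and 4 solve the equation for $q=1$ and $q>1$. Step 5 extends the solution to the cases listed in the theorem.
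\end{proof}

The complete proof is in Appendix \ref{apx:main}. The qualifications on small contests cannot be removed. When there are headstarts, the axioms leave some freedom in contests among two or three contestants who all exert little effort. Appendix \ref{apx:tight} gives an example, and also shows that DEC cannot be dropped.

\section{Specifications with headstarts}\label{sec:head}
The results of this section are proved in Appendix \ref{apx:head}.

\subsection{Transitivity and anonymity}

\noindent\textbf{Transitivity (TR)}: For all distinct $i,j,k\in N$ and all $x_i,x_j,x_k>0$,
\begin{equation*}
    P_{ij}(x_i,x_j)\geq\tfrac12\ \text{ and }\ P_{jk}(x_j,x_k)\geq\tfrac12\quad\Rightarrow\quad P_{ik}(x_i,x_k)\geq\tfrac12.
\end{equation*}

\noindent\textbf{Anonymity (ANY)}: Permuting the efforts in the full contest permutes the winning probabilities in the same way.

\begin{corollary}\label{cor:logit}
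If TR or ANY is added to the assumptions of Theorem \ref{thm:main}, then $\hat p$ is logit. Under ANY, all contestants have the same impact function.
\end{corollary}

So, under RM and DEC, every anonymous contest among four or more contestants that is not logit displays a reversal. There are two fields such that a contestant weakly prefers the first at one level of effort and strictly prefers the second at another.

\subsection{Ordinal homogeneity}
Homogeneity (HOM) requires $p^N(\lambda x)=p^N(x)$ for all $\lambda>0$, and it excludes headstarts from the logit form. We keep only its implication for the ranking of fields in the full contest.

\medskip
\noindent\textbf{Ordinal homogeneity (o-HOM)}: For all $i\in N$, $x_i>0$, $y,y'\in\mathbb{R}_{++}^{N\setminus\{i\}}$, and $\lambda>0$,
\begin{equation*}
    p_i(x_i\mid y)\geq p_i(x_i\mid y')\quad\Rightarrow\quad p_i(\lambda x_i\mid\lambda y)\geq p_i(\lambda x_i\mid\lambda y').
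\end{equation*}

\begin{theorem}\label{thm:head}
Let $n\geq4$. A function $p^N$ is the full contest of a CSF satisfying RM, DEC, CM, TR, and o-HOM if and only if for all $i\in N$,
\begin{equation}\label{eq:head}
    p_i^N(x)=\frac{b_i+a_ix_i^r}{\sum_{j\in N}(b_j+a_jx_j^r)},
\end{equation}
where $r>0$, and $a_j>0$ and $b_j\geq0$ for each $j$.
\end{theorem}

\cite{yu2025} obtains (\ref{eq:head}) from strict monotonicity and two identities: LCA, and the scale invariance of a ratio of counterfactual deviations. Apart from the limit in DEC, every axiom in Theorem \ref{thm:head} only compares probabilities. Headstarts are exactly the freedom that is gained when homogeneity is read ordinally.

\subsection{Counterfactual sufficiency}
A contestant with a headstart has a natural measure of her situation, namely the chance $p_i(0\mid y)$ that she would have had without effort. This suggests a fairness principle: if two contests offer her the same starting chance, they should reward each level of effort equally.

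\medskip
\noindent\textbf{Counterfactual sufficiency (CS)}: For all $i\in N$, all fields $y,y'$ for $i$, and all $x_i>0$,
\begin{equation*}
    p_i(0\mid y)=p_i(0\mid y')\quad\Rightarrow\quad p_i(x_i\mid y)=p_i(x_i\mid y').
\end{equation*}

\begin{proposition}\label{prop:cs}
Let $n\geq4$. A function $p^N$ is the full contest of a CSF satisfying RM, DEC, CS, and TR if and only if it is logit and every headstart is positive.
\end{proposition}

\section{Non-headstart specifications and aggregative contests}\label{sec:nohead}
Under DC, three contestants suffice and every sub-contest is determined. The proofs for this section are in Appendix \ref{apx:nohead}.

\begin{corollary}\label{cor:dc}
Let $n\geq3$. RM, DEC, CM, and DC hold if and only if the CSF is logit or rotating with zero headstarts. Within this class,
\begin{enumerate}[label=(\alph*), nosep]
    \item TR holds if and only if the CSF is logit;
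    \item HOM holds if and only if $f_j(x_j)=a_jx_j^r$ with $r,a_j>0$ for all $j$ and, in the rotating case, $F=\log_q$ up to a constant.
\end{enumerate}
\end{corollary}

We can now dispense with sub-contests and work with a fixed set of contestants. Call a continuous full contest $p^N$ \emph{standard} if, for each $i$, the probability $p_i^N$ is zero when $x_i=0$, is strictly decreasing in each rival's effort when $x_i>0$, and tends to one as $x_i\to\infty$. An \emph{index} for $i$ is any continuous function $I_i:\mathbb{R}_+^{N\setminus\{i\}}\setminus\{\mathbf 0\}\to\mathbb{R}$.

\begin{theorem}\label{thm:agg}
Let $n\geq3$ and let $p^N$ be standard. The following are equivalent.
\begin{enumerate}[label=(\alph*), nosep]
    \item Each $i$ has an index such that, for every continuous increasing cost function $\kappa$, the set of maximizers of $p_i^N(\cdot,x_{-i})-\kappa(\cdot)$ depends on $x_{-i}\neq\mathbf 0$ only through $I_i(x_{-i})$.
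    \item Each $i$ has an index such that $p_i^N(\cdot,x_{-i})$ depends on $x_{-i}\neq\mathbf 0$ only through $I_i(x_{-i})$.
    \item $p^N$ is logit or rotating, with zero headstarts.
\end{enumerate}
If these conditions and ANY hold, then $p_i^N(x)=f(x_i)/\sum_{j\in N}f(x_j)$ for an impact function $f$.
\end{theorem}

Thus, among standard anonymous contests, a method that reduces the rivals to one continuous index for all cost functions cannot reach beyond the logit form. Allowing a nonlinear index, or a different index for each contestant, does not help.

\section{Concluding remarks}\label{sec:conclusion}
The logit CSF is usually justified by an assumption about odds, and is used because it makes the opposition one-dimensional. Under the conditions of this paper, the second property implies the first, except for the rotating family.

Two questions remain open. The first is whether DEC can be dropped when DC holds, which would bring bounded impact functions into the classification. The second is which CSFs with headstarts satisfy CM when only fields of the full contest are compared. Appendix \ref{apx:tight} shows that this class is strictly larger than ours.

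\newpage
\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{apx:main}
\subsubsection{Three lemmata}
In this subsection $n\geq3$, the axioms RM, DEC, and CM hold, and all efforts are positive. By RM, all winning probabilities lie in $(0,1)$. Each $P_{ij}$ is strictly increasing in its first argument and strictly decreasing in its second.

Define the \emph{toughness} of a field $y$ for contestant $k$ by $\tau_k(y)=1/p_k(1\mid y)$. Write $\tau_{ki}(x)$ for the toughness of the single rival $i$ with effort $x$. By RM and DEC, $\tau_{ki}$ is an increasing homeomorphism from $\mathbb{R}_{++}$ onto an open half-line $H_{ki}$ that is unbounded above. If $i$ belongs to the field $y$, then $\tau_k(y)\geq\tau_{ki}(y_i)$, so $\tau_k(y)\in H_{ki}$. Let $H_k$ be the largest and $H_k^*$ the smallest of the half-lines $H_{ki}$, $i\neq k$. Then $H_k$ is the range of $\tau_k$.

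By CM, the probability that $k$ loses with effort $z$ against $y$ can be written as $L_k(\tau_k(y),z)$, where $L_k$ is strictly increasing in its first argument. In particular,
\begin{equation}\label{eq:duel}
    P_{ik}(x,z)=L_k(\tau_{ki}(x),z).
\end{equation}
Let $y\in\mathbb{R}_{++}^K$ be a field for $k$. For $i\in K$, let $(y_{-i},z)$ be the field for $i$ that consists of the other members of $K$, and of $k$ with effort $z$. Define the gap
\begin{equation}\label{eq:gap}
\begin{split}
    \delta_{k,y}(z)&=\sum_{i\in K}P_{ik}(y_i,z)-L_k(\tau_k(y),z)\\
    &=\sum_{i\in K}\big[P_{ik}(y_i,z)-p_i(y_i\mid y_{-i},z)\big].
\end{split}
\end{equation}
The two expressions agree because probabilities add up to one. By RM, $\delta_{k,y}(z)\geq0$.

We will use the following observation twice. If $T$ is a continuous map on an open half-line that is unbounded above, and $T(t)>t$ everywhere, then every orbit of $T$ tends to infinity. Indeed, a finite limit would be a fixed point.

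For each $k$, pick two rivals. For $t\in H_k^*$, let $D_k(t)$ be the toughness of the field formed by these two rivals when each alone has toughness $t$. The map $D_k$ is continuous, and $D_k(t)>t$ by RM, so its orbits tend to infinity. Since gaps are nonnegative, $L_k(D_k(t),z)\leq2L_k(t,z)$. Iterating gives
\begin{equation}\label{eq:compare}
    \sup_{z>0}\frac{L_k(t,z)}{L_k(t_0,z)}<\infty\qquad\text{for all }t\in H_k\text{ and }t_0\in H_k^*.
\end{equation}

Now fix a reference contestant $j$, and an effort $w$ so large that $\tau_{kj}(w)\in H_k^*$ for all $k\neq j$. For $u\in H_j^*$ and $k\neq j$, let $z_k(u)=\tau_{jk}^{-1}(u)$. By CM for contestant $j$, the probability
\begin{equation*}
    W(x,u)=P_{jk}(x,z_k(u))
\end{equation*}
does not depend on $k$. Put $\pi(u)=W(w,u)$. By (\ref{eq:duel}) and (\ref{eq:compare}), there are finite constants $C_k(t)$ such that
\begin{equation}\label{eq:bound}
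    L_k(t,z_k(u))\leq C_k(t)\,\pi(u)\qquad\text{for all }k\neq j,\ t\in H_k,\ u\in H_j^*.
\end{equation}

The first lemma is the central estimate. Its use of summation along an orbit is in the spirit of the construction of invariant measures under subexponential growth \citep{plante1975}.

\begin{lemma}\label{lem:gap}
Let $\mathcal Y$ be a finite set of pairs $(k,y)$, where $k\neq j$ and $y$ is a field for $k$. Then
\begin{equation*}
    \inf_{u\in H_j^*}\ \frac{1}{\pi(u)}\sum_{(k,y)\in\mathcal Y}\delta_{k,y}(z_k(u))=0.
\end{equation*}
\end{lemma}

\begin{proof}
A field with one member has zero gap. So we may assume that $\mathcal Y$ is nonempty and that each of its fields has at least two members.

Consider a triple $\theta=(k,y,i)$, where $(k,y)\in\mathcal Y$, $y\in\mathbb{R}_{++}^K$, and $i\in K$. For each $u\in H_j^*$ there is a unique effort $z'$ with $\tau_{ik}(z')=\tau_i(y_{-i},z_k(u))$. It depends continuously on $u$, and $z'>z_k(u)$ by RM. Put $T_\theta(u)=\tau_{jk}(z')$. Then $T_\theta$ is continuous and $T_\theta(u)>u$. By CM for contestant $i$,
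\begin{equation}\label{eq:absorb}
    p_i(x\mid y_{-i},z_k(u))=P_{ik}\big(x,z_k(T_\theta(u))\big)\qquad\text{for all }x>0.
\end{equation}

Apply RM to the contest on the left of (\ref{eq:absorb}). Contestant $k$ wins with probability at most $1-P_{ik}(x,z_k(u))$. Each $l\in K\setminus\{i\}$ wins with probability at most $P_{lk}(y_l,z_k(u))$. Since probabilities add up to one, (\ref{eq:duel}) and (\ref{eq:bound}) give
\begin{equation*}
    P_{ik}(x,z_k(u))-P_{ik}\big(x,z_k(T_\theta(u))\big)\leq\sum_{l\in K\setminus\{i\}}P_{lk}(y_l,z_k(u))\leq C\pi(u),
\end{equation*}
where $C$ does not depend on $x$, $u$, or $\theta$.

For $\xi\geq w$ there is an $x$ with $\tau_{ki}(x)=\tau_{kj}(\xi)$. For this $x$, we have $P_{ik}(x,\cdot)=P_{jk}(\xi,\cdot)$ by (\ref{eq:duel}). Therefore $W(\xi,u)-W(\xi,T_\theta(u))\leq C\pi(u)$. Let $T$ be the pointwise maximum of the finitely many maps $T_\theta$. Then
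\begin{equation}\label{eq:slow}
    W(\xi,u)-W(\xi,T(u))\leq C\pi(u)\qquad\text{for all }\xi\geq w\text{ and }u\in H_j^*.
\end{equation}

Take any $u_0\in H_j^*$ and let $u_{\nu+1}=T(u_\nu)$. Then $u_\nu\to\infty$, so $W(\xi,u_\nu)\to0$ by DEC. Summing (\ref{eq:slow}) along the orbit gives $W(\xi,u_\mu)\leq C\sum_{\nu\geq\mu}\pi(u_\nu)$ for every $\mu$. As $\xi\to\infty$, the left side tends to one by DEC. Hence every tail of the series is at least $1/C$, and
\begin{equation*}
    \sum_{\nu}\pi(u_\nu)=\infty.
\end{equation*}
On the other hand, (\ref{eq:gap}), (\ref{eq:absorb}), and $T_\theta\leq T$ give
\begin{equation*}
    \delta_{k,y}(z_k(u_\nu))\leq\sum_{i\in K}\big[P_{ik}(y_i,z_k(u_\nu))-P_{ik}(y_i,z_k(u_{\nu+1}))\big].
\end{equation*}
The right side telescopes, so $\sum_\nu\delta_{k,y}(z_k(u_\nu))\leq n$ for each $(k,y)\in\mathcal Y$. The ratio in the lemma therefore cannot stay above a positive constant along the orbit.
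\end{proof}

A \emph{scale} for $k$ is a nondecreasing function $g:H_k\to\mathbb{R}_+$, not identically zero, such that
\begin{equation}\label{eq:scale}
    g(\tau_k(y))=\sum_{i\in K}g(\tau_{ki}(y_i))\qquad\text{for every field }y\in\mathbb{R}_{++}^K\text{ for }k.
\end{equation}

\begin{lemma}\label{lem:scale}
Every scale for $k$ is unbounded, continuous, strictly increasing, and positive. Any two scales for $k$ are proportional.
\end{lemma}

\begin{proof}
Let $g$ be a scale. It is positive for large $t$ and satisfies $g(D_k(t))=2g(t)$, so it is unbounded.

Choose $i$ with $H_{ki}=H_k$, and another rival $l$. For $t\in H_k$ and $v\in H_{kl}$, let $t\oplus v$ be the toughness of the field formed by $i$ and $l$ when they have toughness $t$ and $v$, respectively. This operation is continuous and strictly increasing in each argument, and $g(t\oplus v)=g(t)+g(v)$.

If $g$ were discontinuous at $t$, it would be discontinuous at $t\oplus v$ for every $v$. This is impossible, because a monotone function has at most countably many discontinuities. If $g$ were constant near $t$, it would be constant near $t\oplus v$ for every $v$. Then $g(v)=g(t\oplus v)-g(t)$ would be locally constant on $H_{kl}$, hence constant there, contrary to unboundedness. So $g$ is continuous and strictly increasing. As it is nonnegative on an open half-line, it is positive.

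Let $\tilde g$ be another scale and let $\psi=\tilde g\circ g^{-1}$. Then $\psi$ is increasing, and $\psi(\alpha+\beta)=\psi(\alpha)+\psi(\beta)$ for $\alpha\in g(H_k)$ and $\beta\in g(H_{kl})$. Hence $\psi(\nu\beta)=\nu\psi(\beta)$ for positive integers $\nu$. By monotonicity, $\psi(\gamma)/\gamma\to\psi(\beta)/\beta$ as $\gamma\to\infty$. So $\psi(\beta)/\beta$ is a constant $\lambda$ on $g(H_{kl})$. Finally, $\psi(\alpha)=\psi(\alpha+\beta)-\psi(\beta)=\lambda\alpha$ on $g(H_k)$.
\end{proof}

\begin{lemma}\label{lem:add}
There are impact functions $f_j$, weights $c_{kj}>0$, and continuous functions $\Phi_k(s,h)$, strictly increasing in $s$ and strictly decreasing in $h$, such that for every $x_k>0$ and every field $y\in\mathbb{R}_{++}^K$ for $k$,
\begin{equation}\label{eq:add}
    p_k(x_k\mid y)=\Phi_k\Big(f_k(x_k),\sum_{j\in K}c_{kj}f_j(y_j)\Big).
\end{equation}
\end{lemma}

\begin{proof}
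Fix $j$ and $w$ as above. For $u\in H_j^*$ and $k\neq j$, let $g_k^u(t)=L_k(t,z_k(u))/\pi(u)$. By (\ref{eq:bound}), the family $(g_k^u)_{k\neq j}$ lies in the space $\prod_{k\neq j}\prod_{t\in H_k}[0,C_k(t)]$, which is compact by Tychonoff's theorem.

For a finite set $\mathcal Y$ and $\varepsilon>0$, consider the families $(g_k)_{k\neq j}$ in this space with three properties:
\begin{enumerate}[label=(\roman*), nosep]
    \item each $g_k$ is nondecreasing;
    \item the function $g_k\circ\tau_{kj}$ does not depend on $k$, and equals one at $w$;
    \item for each $(k,y)\in\mathcal Y$, equation (\ref{eq:scale}) holds for $g_k$ with an error of at most $\varepsilon$.
\end{enumerate}
These families form a closed set. Every $(g_k^u)_{k\neq j}$ satisfies (i) and (ii), because $g_k^u(\tau_{kj}(x))=W(x,u)/W(w,u)$. Its error in (iii) is $\delta_{k,y}(z_k(u))/\pi(u)$. So the closed set is nonempty by Lemma \ref{lem:gap}. A finite intersection of such sets contains another one, and by compactness they have a common point. This point is a family of scales $(g_k^j)_{k\neq j}$ for which $f_j=g_k^j\circ\tau_{kj}$ does not depend on $k$. By Lemma \ref{lem:scale}, $f_j$ extends continuously to zero as an impact function.

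Carry out this construction for each $j$, and fix one scale $g_k$ for each $k$. By Lemma \ref{lem:scale}, $g_k=c_{kj}g_k^j$ for some $c_{kj}>0$. Thus $g_k(\tau_k(y))=\sum_{j\in K}c_{kj}f_j(y_j)$. Since $g_k$ is strictly increasing, (\ref{eq:add}) follows. For $i$ with $H_{ki}=H_k$, we have
\begin{equation*}
    \Phi_k(s,h)=P_{ki}\big(f_k^{-1}(s),f_i^{-1}(h/c_{ki})\big),
\end{equation*}
which gives continuity and monotonicity.
\end{proof}

\subsubsection{Main proof}
(only if) Apply Lemma \ref{lem:add}. Write $s_j=f_j(x_j)$, which ranges over $(b_j,\infty)$. For every $M$,
\begin{equation}\label{eq:sum}
    \sum_{k\in M}\Phi_k\Big(s_k,\sum_{j\in M\setminus\{k\}}c_{kj}s_j\Big)=1.
\end{equation}
In this equation, the argument of $\Phi_k$ ranges over the quadrant
\begin{equation*}
    \Omega_k^M=(b_k,\infty)\times\Big(\sum_{j\in M\setminus\{k\}}c_{kj}b_j,\ \infty\Big).
\end{equation*}
If DC holds, then letting $x_i\downarrow0$ in the full contest gives $\Phi_k(s,h+c_{ki}b_i)=\Phi_k(s,h)$ on $\Omega_k^{N\setminus\{i\}}$. So DC implies $b_i=0$ for all $i$.

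\medskip
Step 1: Take $M=\{i,j,k\}$ in (\ref{eq:sum}), and differentiate in the sense of distributions. The operator $\partial_{s_k}-(c_{ik}/c_{ij})\partial_{s_j}$ annihilates the term of $i$. The operator $\partial_{s_k}-(c_{jk}/c_{ji})\partial_{s_i}$ annihilates the term of $j$. Applying both, we obtain
\begin{equation}\label{eq:pde}
    (\partial_s-\rho_{ikj}\partial_h)(\partial_s-\rho_{jki}\partial_h)\Phi_k=0\ \text{ on }\Omega_k^{\{i,j,k\}},\qquad\text{where }\rho_{ikj}=\frac{c_{ik}c_{kj}}{c_{ij}}.
\end{equation}

We claim that the set $\{\rho_{ikj},\rho_{jki}\}$ depends only on $k$. Let $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$ be two such sets. Convolve $\Phi_k$ with a smooth, compactly supported probability density. On some quadrant $(R,\infty)^2$, this gives a smooth function $\phi$ with values in $[0,1]$ that solves both equations. It is strictly increasing in $s$ and decreasing in $h$.

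By the first equation, $\phi_s-\alpha\phi_h=V(\beta s+h)$ for a function $V$ on a half-line, which is nonnegative and not identically zero. The second equation then gives $(\beta-\alpha')(\beta-\beta')V''=0$. Suppose that $\beta\notin\{\alpha',\beta'\}$. Then $V$ is affine, so it exceeds a positive constant at large arguments. Hence $\phi$ increases at a rate bounded away from zero along arbitrarily long segments in the direction $(1,-\alpha)$. This contradicts $0\leq\phi\leq1$. So $\beta\in\{\alpha',\beta'\}$, and the claim follows by symmetry.

\medskip
Step 2: We normalize the weights, adjusting the functions $\Phi_k$ so that (\ref{eq:add}) is preserved. Multiplying all weights $c_{kj}$ of one contestant $k$ by a constant multiplies the numbers $\rho_{ikj}$ by that constant. It leaves those with another middle index unchanged. So we may assume that $\{\rho_{ikj},\rho_{jki}\}=\{1,q_k\}$ with $q_k\geq1$ for each $k$. By the definition of $\rho$,
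\begin{equation*}
    \rho_{ikj}\,\rho_{kij}=\rho_{jki}\,\rho_{jik}=c_{ik}c_{ki}.
\end{equation*}
The two products of $\rho$'s are either $1$ and $q_iq_k$, or $q_i$ and $q_k$. In both cases $q_i=q_k=c_{ik}c_{ki}$. Call the common value $q$.

Replacing each $f_j$ by $\lambda_jf_j$ and each $c_{kj}$ by $\lambda_kc_{kj}/\lambda_j$ changes no $\rho$. Call an arbitrary contestant 1, and take $\lambda_1=1$ and $\lambda_j=c_{1j}$. After this change, $c_{1j}=1$ and $c_{j1}=q$. For $i,j\neq1$, we have $c_{ij}=\rho_{1ij}\in\{1,q\}$.

If $q=1$, all weights equal one. If $q>1$, say that $i$ precedes $j$ when $c_{ij}=1$. Since $c_{ij}c_{ji}=q$, exactly one of any two contestants precedes the other. The relation is transitive, because $c_{ik}=c_{kj}=1$ implies $c_{ij}=1/\rho_{ikj}\leq1$. In either case, we can number the contestants so that
\begin{equation*}
    c_{kj}=q\ \text{ for }j<k,\qquad c_{kj}=1\ \text{ for }j>k.
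\end{equation*}
These are the weights in (\ref{eq:form}).

Let $\Omega_k$ be the largest of the quadrants $\Omega_k^M$ with $|M|=3$. On this convex set, (\ref{eq:pde}) reads $(\partial_s-\partial_h)(\partial_s-q\partial_h)\Phi_k=0$. Integrating along characteristics, we obtain continuous functions $A_k$ and $B_k$ such that on $\Omega_k$,
\begin{equation}\label{eq:dalembert}
    \Phi_k(s,h)=\begin{cases}sA_k(s+h)+B_k(s+h)&\text{if }q=1,\\ A_k(qs+h)-B_k(s+h)&\text{if }q>1.\end{cases}
\end{equation}

Call $M$ \emph{rich} if $|M|\geq4$, or if $|M|=3$ and all headstarts are zero. If $M$ is rich, then (\ref{eq:dalembert}) applies to every term of (\ref{eq:sum}), both for $M$ and for each $M\setminus\{l\}$. Under the assumptions of the theorem, $N$ is rich.

\medskip
Step 3: Let $q=1$ and let $M$ be rich. As in the study of reallocation-proof sharing rules \citep{moulin1987}, we hold the total fixed. Take $S>\sum_{j\in M}b_j$. For all impacts with sum $S$, (\ref{eq:sum}) reads
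\begin{equation*}
    \sum_{k\in M}\big[s_kA_k(S)+B_k(S)\big]=1.
\end{equation*}
Shifting impact between contestants shows that the numbers $A_k(S)$ have a common value $A$. So $AS+\sum_{k\in M}B_k(S)=1$. The total $S$ is also feasible in $M\setminus\{l\}$, where the same equation holds without the term $B_l(S)$. Hence $B_l(S)=0$ for every $l\in M$, and $A=1/S$. We conclude that $\Phi_k(s,h)=s/(s+h)$ on $\Omega_k^M$.

\medskip
Step 4: Let $q>1$ and let $M$ be rich. Label its members $1,\dots,m$ in increasing order. For $k=0,\dots,m$, put
\begin{equation*}
    S_k=q\sum_{j\leq k}s_j+\sum_{j>k}s_j.
\end{equation*}
Then $S_m=qS_0$. The variable $S_k$ ranges over $J_k=(\sigma_k,\infty)$, where $\sigma_k$ is its value at $s=b$. Note that $J_0\supseteq J_1\supseteq\dots\supseteq J_m=qJ_0$. By (\ref{eq:dalembert}), equation (\ref{eq:sum}) becomes
\begin{equation*}
    \big[A_m(qS_0)-B_1(S_0)\big]+\sum_{k=1}^{m-1}\big[A_k(S_k)-B_{k+1}(S_k)\big]=1.
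\end{equation*}
The linear map $s\mapsto(S_0,\dots,S_{m-1})$ is invertible. So these variables range over an open convex set, and each bracket is constant. Write $\simeq$ for equality up to an additive constant. Then
\begin{align}
    A_k&\simeq B_{k+1}&&\text{on }J_k,\quad 1\leq k<m,\label{eq:a}\\
    A_m(q\,\cdot)&\simeq B_1&&\text{on }J_0.\label{eq:b}
\end{align}
Apply the same argument to $M\setminus\{k\}$ for $1<k<m$, to $M\setminus\{m\}$, and to $M\setminus\{1\}$. Deleting a contestant can only enlarge the ranges, so
\begin{align}
    A_{k-1}&\simeq B_{k+1}&&\text{on }J_{k-1},\quad 1<k<m,\label{eq:c}\\
    A_{m-1}(q\,\cdot)&\simeq B_1&&\text{on }J_0,\label{eq:d}\\
    A_m(q\,\cdot)&\simeq B_2&&\text{on }J_0.\label{eq:e}
\end{align}

Let $F=B_1$ on $J_0$. By (\ref{eq:b}) and (\ref{eq:e}), $B_2\simeq F$ on $J_0$. By (\ref{eq:a}) and (\ref{eq:c}), $B_{k+1}\simeq B_k$ on $J_{k-1}$ for $1<k<m$. So $B_k\simeq F$ on $J_{k-1}$ for all $k$, and (\ref{eq:a}) gives $A_k\simeq F$ on $J_k$ for $k<m$. Since $qJ_0\subseteq J_{m-1}$, (\ref{eq:d}) now gives $F(q\,\cdot)\simeq F$ on $J_0$. Then (\ref{eq:b}) gives $A_m\simeq F$ on $J_m$. Thus there are constants $e$ and $e_k$ with $F(qS)=F(S)+e$ on $J_0$ and
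\begin{equation*}
    \Phi_k(s,h)=F(qs+h)-F(s+h)+e_k\qquad\text{on }\Omega_k^M.
\end{equation*}

Equation (\ref{eq:sum}) for $M$ gives $e+\sum_{k\in M}e_k=1$. In $M\setminus\{l\}$, the argument of each $\Phi_k$ also lies in $\Omega_k^M$ when all impacts are large. This gives the same equation without $e_l$. Hence every $e_l$ is zero and $e=1$.

Extend $F$ to a continuous function on $\mathbb{R}_{++}$ by $F(qS)=F(S)+1$, and define $\Psi$ by (\ref{eq:rot}). Then $\Psi=\Phi_k$ on $\Omega_k^M$, and $\Psi(qs,qh)=\Psi(s,h)$ everywhere. By this invariance, $\Psi$ is strictly decreasing in $h$ on all of $\mathbb{R}_{++}^2$. It is also determined there by its values on $\Omega_k^N\subseteq\Omega_k^M$, so it is the same function for every rich $M$.

It remains to check the shape of $F$. For $S>0$ and small $d>0$, take $s=d/(q-1)$ and compare $h=S-d-s$ with $h=S-s$. This gives
\begin{equation*}
    F(S)-F(S-d)>F(S+d)-F(S).
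\end{equation*}
So $F$ minus an affine function never has a local minimum. Being continuous, $F$ lies strictly above each of its chords between the endpoints, and is strictly concave. Since $F(q^\nu)\to\infty$ as $\nu\to\infty$, it is increasing.

\medskip
Step 5: Let $\hat p$ be the CSF (\ref{eq:form}) built from $q$, $\Psi$, and the $f_j$. By Steps 3 and 4, $\Phi_k=\Psi$ on $\Omega_k^M$ for every rich $M$. At positive efforts, this proves $p^N=\hat p^N$ and case (a).

If the effort of some $l\in M$ exceeds a large enough constant $\bar x$, then the argument of $\Phi_k$ lies in $\Omega_k^N$ for every $k\in M\setminus\{l\}$. So $p_k^M=\hat p_k^M$ for these $k$, and also for $l$ because probabilities add up to one. This is case (b).

Under DC, $\Omega_k^N=\mathbb{R}_{++}^2$, which gives case (c). All of these equalities extend by continuity to profiles with some zero efforts.

\medskip
(if) A logit or rotating CSF is continuous, and its probabilities are nonnegative and add up to one. For $s>0$, the function $\Psi(s,h)$ is strictly decreasing in $h\geq0$. In the rotating case this follows from the strict concavity of $F$. Hence RM and CM hold.

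Next, $\Psi(s,h)\leq qs/h$ for $h>0$. This is clear in the logit case. In the rotating case, concavity gives
\begin{equation*}
    \Psi(s,h)\leq(q-1)s\,\frac{F(h)-F(h/q)}{h-h/q}=\frac{qs}{h}.
\end{equation*}
As impact functions are unbounded, DEC follows. If all headstarts are zero, an inactive contestant does not enter the sums in (\ref{eq:form}), so DC holds.
\qed

\subsubsection{Role of the assumptions}\label{apx:tight}
\emph{Small contests with headstarts.} Let $\eta$ be a smooth function that is positive on $(3,7/2)$ and zero elsewhere. Let $\omega$ be a smooth odd function equal to $-1$ on $(-\infty,-1/2]$. Put $s=1+x_i$, $h=\sum_{j\in M\setminus\{i\}}(1+x_j)$, and
\begin{equation*}
    p_i^M(x)=\frac{s}{s+h}+\varepsilon\,\eta(s+h)\Big[\frac{s-h}{2}-\frac{s+h}{6}\,\omega(s-h)\Big].
\end{equation*}
These probabilities add up to one. In a duel, the bracket is antisymmetric. With three contestants and $s+h<7/2$, we have $s-h<-1/2$, so the bracket equals $s-(s+h)/3$, which sums to zero over the contestants. With four or more contestants, $\eta$ vanishes.

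The perturbation is smooth and has compact support in $[1,\infty)^2$. So for small $\varepsilon>0$, the probability lies in $(0,1)$ and is strictly decreasing in $h$. Thus RM, DEC, CM, and ANY hold. But with three contestants the odds $p_1/p_2$ depend on $x_3$. This contest is not logit, and it is not rotating because it is anonymous (see Appendix \ref{apx:head}). Hence the theorem fails for $n=3$ without DC, and for $n\geq4$ it cannot be extended to all sub-contests.

\medskip
\emph{Decisiveness.} Let $v(x)=x/(1+x)$, $m=|M|$, and
\begin{equation*}
    p_i^M(x)=\frac1m+\frac1{n^2}\bigg[v(x_i)-\frac1{m-1}\sum_{j\in M\setminus\{i\}}v(x_j)\bigg].
\end{equation*}
Own effort and the field enter additively, so CM holds. RM holds as well, since entry lowers $1/m$ by more than $1/n^2$. The CSF is anonymous and is not logit.

\medskip
\emph{Co-monotonicity.} Average the two logit CSFs with impact functions $1+x_j$ and $2+x_j$. The result satisfies RM, DEC, and ANY. Within each contest, it ranks fields by total effort. Yet $p_1^N/p_2^N$ depends on $x_3$, so it is not logit. Hence CM cannot be dropped, and with headstarts it cannot be restricted to fields that have the same members.

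\subsection{Proofs for Section \ref{sec:head}}\label{apx:head}

\begin{proof}[Proof of Corollary \ref{cor:logit}]
Suppose that $\hat p$ is rotating. By (\ref{eq:rot}), $\Psi(s,t)+\Psi(t,qs)=1$ for all $s,t>0$. Taking $t=s$ and using strict monotonicity gives $\Psi(s,s)>1/2>\Psi(s,qs)$. So there is a $t\in(s,qs)$ with $\Psi(s,t)=1/2$, and then $\Psi(t,qs)=1/2$. For large $s$, give contestants 1, 2, and 3 the impacts $s$, $t$, and $qs$. By Theorem \ref{thm:main}(b), $P_{12}=P_{23}=1/2>P_{13}$. So TR fails.

Now suppose that ANY holds, and let $\tilde f_j=f_j-b_j$. When two rivals $i$ and $j$ swap the efforts $x$ and $0$, the chance of an active contestant $k$ is unchanged. Hence $c_{ki}\tilde f_i=c_{kj}\tilde f_j$. Among contestants 1, 2, and 3, this gives $\tilde f_1=\tilde f_2$, $\tilde f_2=\tilde f_3$, and $q\tilde f_1=\tilde f_3$. So $q=1$. Equal efforts give equal chances, so the impact functions coincide.
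\end{proof}

The next lemma adapts the classical result of \cite{burk1936} on additive homothetic preferences.

\begin{lemma}\label{lem:hom}
Let $n\geq3$. A logit or rotating CSF satisfies o-HOM if and only if $f_j(x)=b_j+a_jx^r$ for all $j$, with $a_j>0$ and a common $r>0$.
\end{lemma}

\begin{proof}
In the full contest, $k$ ranks fields by $E(y)=\sum_{j\neq k}c_{kj}\tilde f_j(y_j)$, where $\tilde f_j=f_j-b_j$. If $\tilde f_j(x)=a_jx^r$, this ranking is scale-invariant.

Conversely, apply o-HOM with $\lambda$ and $1/\lambda$. It gives $E(\lambda y)=\psi(E(y))$ for an increasing bijection $\psi$ of $\mathbb{R}_{++}$. Such a function is continuous, so the identity extends to all nonzero $y\geq0$. Vectors with one or two positive entries then show that $\psi$ is additive, hence linear. Thus $\tilde f_j(\lambda x)=\mu_k(\lambda)\tilde f_j(x)$ for all $j\neq k$. Any two contestants have a common rival, so $\mu_k$ does not depend on $k$. It is multiplicative and strictly increasing, and therefore equals $\lambda^r$ for some $r>0$.
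\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:head}]
(only if) By Corollary \ref{cor:logit}, $p^N$ is logit. Since o-HOM concerns only $p^N$, Lemma \ref{lem:hom} gives (\ref{eq:head}).

(if) Use the same logit formula for every $M$. Theorem \ref{thm:main} and Lemma \ref{lem:hom} give RM, DEC, CM, and o-HOM. TR holds because $P_{ij}(x_i,x_j)\geq1/2$ exactly when $f_i(x_i)\geq f_j(x_j)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cs}]
(only if) By continuity, the inequality in RM holds weakly at $x_i=0$. If $p_i(0\mid y)=0$, then raising a rival's effort leaves this probability at zero, and CS contradicts RM. So $p_i(0\mid y)>0$ for every field. Also, for each member $j$ of the field,
\begin{equation*}
    p_i(0\mid y)\leq P_{ij}(0,y_j)\leq P_{ij}(1,y_j)\to0\qquad\text{as }y_j\to\infty.
\end{equation*}
Hence, if $p_i(0\mid y)>p_i(0\mid y')$, we can raise one effort in $y$ to obtain a field $y''$ with $p_i(0\mid y'')=p_i(0\mid y')$. By CS and RM,
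\begin{equation*}
    p_i(x_i\mid y')=p_i(x_i\mid y'')<p_i(x_i\mid y)\qquad\text{for all }x_i>0.
\end{equation*}
Together with CS, this shows that the ranking of fields at any positive effort equals the ranking at zero effort. So CM holds, and $p^N$ is logit by Corollary \ref{cor:logit}. The headstarts are positive because $p_i(0\mid y)>0$.

(if) The logit CSF satisfies RM, DEC, and TR. If $b_i>0$, then $p_i(0\mid y)$ determines the total impact of $y$, which gives CS.
\end{proof}

\subsection{Proofs for Section \ref{sec:nohead}}\label{apx:nohead}

\begin{proof}[Proof of Corollary \ref{cor:dc}]
The first statement follows from Theorem \ref{thm:main}. Part (a) follows from Corollary \ref{cor:logit} and the transitivity of logit duels.

For (b), the stated forms are clearly homogeneous. Conversely, HOM implies o-HOM, so $f_j(x)=a_jx^r$ by Lemma \ref{lem:hom}. In the rotating case, HOM then says that $F(\lambda S')-F(\lambda S)=F(S')-F(S)$ whenever $\lambda>0$ and $1<S'/S<q$. So $F(\lambda S)-F(S)$ is locally constant in $S$, and hence equals $F(\lambda)-F(1)$. Thus $F-F(1)$ is a continuous solution of the logarithmic Cauchy equation, and it takes the value one at $q$. It is therefore $\log_q$.
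\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:agg}]
(c) implies (b): take the second argument of $\Psi$ in (\ref{eq:form}) as the index. Clearly (b) implies (a).

(a) implies (b): let $I_i(y)=I_i(y')$. The function $\kappa=p_i^N(\cdot,y)$ is continuous. It is increasing, because the chances of the active rivals fall with $x_i$ and those of the inactive rivals are zero. With this cost function, every effort is a best reply to $y$, and hence to $y'$. So $p_i^N(\cdot,y')-p_i^N(\cdot,y)$ is constant. It vanishes at zero effort, so it vanishes everywhere.

(b) implies (c): consider the pairs $(y,y')$ of nonzero rival profiles with $y\leq y'$ and $y\neq y'$. They form a convex set. On this set $I_i(y')-I_i(y)$ is continuous, and it is never zero because $p_i^N$ is strictly decreasing in the rivals' efforts. So it has a constant sign, which we may take to be positive.

Now let $y$ and $y'$ be any nonzero profiles with $I_i(y)<I_i(y')$. Since $I_i(y+y')>I_i(y')$, there is a $t\in(0,1)$ with $I_i(y+ty')=I_i(y')$. Then
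\begin{equation*}
    p_i^N(x_i,y')=p_i^N(x_i,y+ty')<p_i^N(x_i,y)\qquad\text{for all }x_i>0.
\end{equation*}
So at every positive effort, $i$ ranks the rival profiles by $I_i$.

Define $p^M$ by setting the efforts outside $M$ to zero. This is a CSF, and it satisfies DC, RM, and DEC because $p^N$ is standard. We have just shown that it satisfies CM. Theorem \ref{thm:main} gives (c), and Corollary \ref{cor:logit} gives the last statement.
\end{proof}

\end{document}
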